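# The Fixed Point Approach to Linear Programming: $n^{\Theta(n)}$ Worst-Case Pivots per Halving, and PPAD-Completeness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saigal showed that the Eaves–Saigal algorithm with subgradient labels solves convex programs without differentiability. We show that no polynomial bound on the work can be added to this result, even for linear programs over a simplex whose optimal basis is arbitrarily close to the identity. On the triangulation $J_3$, one halving of the grid can take $n^{n/3-o(n)}$ pivots, whatever the starting point, and on a single program this can recur every $O(\log n)$ halvings. The corresponding upper bound is $n^{n+o(n)}$. For the same class, finding a complete simplex in a given level of $J_3$, by any method, is PPAD-complete. If the basis is only required to have bounded condition number, this problem is PPAD-hard on every triangulation of the integer grid whose simplexes lie in unit cubes. The lower bounds extend to minimizing the maximum of $n+1$ affine functions.

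## 1. Introduction

Let $A$ be a nonsingular matrix with rows $a_1,\dots,a_n$, and let $\bar x\in\mathbb R^n$. We study the linear program $P(A,\bar x)$:

$$\min\ g_0(x)=-\sum_{j=1}^n g_j(x) \tag{1.1}$$

$$g_j(x)=\langle a_j,x-\bar x\rangle\le 0\quad (j=1,\dots,n),\qquad g_{n+1}(x)=g_0(x)-n\|A\|-1\le 0. \tag{1.2}$$

Distances are measured in the maximum norm, and $\|A\|$ is the induced norm. The feasible set is a simplex, and its vertex $\bar x$ is the unique solution. The last constraint serves only to make the feasible set bounded.

Saigal [12] treats convex programs by putting $s=\max_{j\ge1}g_j$ and applying the algorithm of Eaves and Saigal [4] to

$$\ell(x)=\begin{cases}\partial g_0(x)& s(x)<0,\\ \partial g_0(x)+\partial s(x)& s(x)=0,\\ \partial s(x)& s(x)>0.\end{cases} \tag{1.3}$$

A simplex is *$\ell$-complete* if $0$ lies in the convex hull of the sets $\ell(v)$ at its vertices. Theorem 3.5 of [12], which covers (1.1-2), states that the algorithm finds such simplexes on arbitrarily fine grids. Section 6 of that paper reports work growing like $n^2$ in experiments, with a heavier burden on nonsmooth problems.

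We determine how heavy the burden can be. Fix any $\gamma\in(0,1/2]$.

* Among programs with $\|A-I\|\le\gamma$, the worst cost of halving a grid of size at most 1 on $J_3$ lies between $n^{n/3-o(n)}$ and $n^{n+o(n)}$ pivots. The lower bound can recur indefinitely in one run (Theorems 4.2 and 4.3).
* For these programs, finding an $\ell$-complete simplex of grid size 1 is PPAD-complete, even with at most three nonzero entries in each row of $A$ (Theorem 5.2). Unless all PPAD problems are solvable in polynomial time, no other search strategy is polynomial either.
* For sparse integer matrices of bounded condition number, the problem is PPAD-hard on every triangulation of the integer grid whose simplexes lie in unit cubes (Theorem 5.3).

In each case $\bar x$ is part of the input. The difficulty lies entirely in finding the complete simplex.

The closest earlier result is that of Todd [16]. Using an example of Murty [10], he showed that piecewise linear homotopy algorithms can take exponentially many steps on linear equations. With affine vector labels, however, a complete simplex is found by solving the equations, and refinement on $J_3$ is cheap once the artificial map has been left behind (Section 7). Our bound is superexponential and concerns the refinement itself. Saigal [13] gave, for a componentwise homotopy on symmetric positive definite systems, a bound polynomial in $n$ and the condition number. Our examples exclude such a bound for (1.3) on $J_3$. Todd [15] showed that the paths for convex minimization need not be monotone.

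Lower bounds for general fixed point and Sperner problems are due to Hirsch, Papadimitriou and Vavasis [7], Papadimitriou [11], Chen and Deng [1], and Goldberg, Papadimitriou and Savani [6]. There the labels come from an oracle or a general circuit, whereas ours name the most violated of $n$ linear inequalities. Integer labels derived from linear inequalities have also been used to search for integer points; see Dang and van Maaren [2]. Meunier and Sarrabezolles [9] prove PPAD-completeness for a different problem with explicit linear data, that of finding a second colorful simplex. Our reductions start from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [3].

Section 2 describes the algorithm. Section 3 gives a combinatorial description of complete simplexes when $A$ is near the identity. Section 4 counts pivots, and Section 5 proves the hardness results. Section 6 treats the unconstrained case, and Section 7 compares the bounds with the experience reported in [12].

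## 2. The Algorithm and the Labels

The triangulation $J_3$ of $\mathbb R^n\times(0,D]$ has vertices $\varepsilon\mathbb Z^n\times\{\varepsilon\}$ for the grid sizes $\varepsilon=D2^{-k}$; see [14]. We take $D\ge2$ to be a power of two. We call $\mathbb R^n\times[\varepsilon/2,\varepsilon]$ *slab $\varepsilon$*. Its vertices are *coarse* at level $\varepsilon$ and *fine* at level $\varepsilon/2$. The last coordinate is omitted when we evaluate functions or measure distances.

The $(n+1)$-simplexes of slab 1 are formed as follows.

1. Start at the center of a unit cube of $\mathbb Z^n$. Move $k$ different coordinates, $0\le k\le n$, one at a time by $\pm\frac12$. This gives $k+1$ fine vertices.
2. Round the other $n-k$ coordinates to their odd values in the cube. Then move them one at a time to their even values in the cube. This gives $n-k+1$ coarse vertices.

Slab $\varepsilon$ is slab 1 scaled by $\varepsilon$. The triangulation induced on level 1 is called $J_1$. We use three consequences of this description for slab 1.

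**(2.1)** Every simplex has diameter at most 1, and each of its fine vertices is within $\frac12$ of each of its coarse vertices.

**(2.2)** The coarse vertices of a simplex can be ordered so that each coordinate changes at most once, from odd to even.

**(2.3)** The slab is invariant under translation by $2\mathbb Z^n$, and has fewer than $2^{n+1}n!$ simplexes of dimension $n+1$ over each cube.

The algorithm labels level $D$ by an artificial one-to-one affine map, which fixes the starting point, and all other levels by $\ell$. It generates complete $n$-simplexes, consecutive ones being facets of a common $(n+1)$-simplex. Each step is a *pivot*. With the usual lexicographic rule, no $(n+1)$-simplex is used twice. The *cost of halving* $\varepsilon$ is the number of pivots made in slab $\varepsilon$.

A *passage* through a slab is a sequence $\sigma_0,\dots,\sigma_T$ of $\ell$-complete $n$-simplexes in it such that consecutive ones share $n$ vertices, $\sigma_0$ is entirely coarse, and $\sigma_T$ is entirely fine. If $\varepsilon<D$, every run that reaches level $\varepsilon/2$ contains a passage through slab $\varepsilon$. It runs to the first simplex in level $\varepsilon/2$ from the last preceding simplex in level $\varepsilon$. We will bound the length of all passages, so the artificial map plays no role.

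Call a point $v$ *tie-free* if the numbers $0,g_1(v),\dots,g_n(v)$ are distinct. Its *label* is $0$ if $g_1(v),\dots,g_n(v)$ are all negative, and otherwise the index of the largest of them. A set of tie-free points is *fully labelled* if all labels $0,\dots,n$ occur in it.

**Lemma 2.1:** Let $S$ be a finite set of diameter at most $\varepsilon\le1$.

(a) If $S$ is $\ell$-complete or fully labelled, then $|g_j|\le\varepsilon\|a_j\|_1$ on $S$ for $j=1,\dots,n$.

(b) If the points of $S$ are tie-free, then $S$ is $\ell$-complete if and only if it is fully labelled.

**Proof:** Put $a_0=-(a_1+\dots+a_n)$, the gradient of both $g_0$ and $g_{n+1}$. A linear combination of $a_0,\dots,a_n$ vanishes exactly when all its coefficients are equal. Every element of $\ell(v)$ is a combination with nonnegative coefficients, not all zero. It uses $a_j$, $j\ge1$, only if $g_j(v)\ge0$. It uses $a_0$ only if $s(v)\le0$ or $g_{n+1}(v)\ge0$.

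Under either hypothesis of (a), each of $g_1,\dots,g_n$ is therefore nonnegative somewhere on $S$. Hence $g_j\ge-\varepsilon\|a_j\|_1$ on $S$, and so $g_{n+1}\le-1$ on $S$. It follows, under either hypothesis, that $S$ has a point at which $g_1,\dots,g_n\le0$. This proves (a).

Since $g_{n+1}<0$ on $S$ in both cases, we have $\ell(v)=\{a_j\}$ at a tie-free point of $S$ with label $j$. This proves (b). ∎

## 3. Programs Near the Identity

### 3.1 Switching Systems

A *switching system* consists of $n$ bits $b_1,\dots,b_n$. Bit $j$ is declared *rising* or *falling*. It has a *test* $d_j(b)$, which is an affine function with integer coefficients, and a *priority* $\theta_j\in(0,\frac12)$. The priorities are distinct. Define the *score* of bit $j$ and the *height* of $b\in\{0,1\}^n$ by

$$p_j(b)=\theta_j+d_j(b),\qquad H(b)=\max\big(\{0\}\cup\{p_j(b):b_j=1\}\big).$$

The label of $b$ is $0$ if $H(b)=0$, and otherwise the bit attaining the maximum. Thus bit $j$ can label $b$ only if $b_j=1$ and $d_j(b)\ge0$. Also,

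$$p_j(b)>H(b)\ \Longrightarrow\ b_j=0. \tag{3.1}$$

A *chain* is a subset of $\{0,1\}^n$, possibly empty, ordered so that rising bits never decrease and falling bits never increase. A chain $C$ is *closed* if every bit that vanishes somewhere on $C$ is the label of a point of $C$. This is the kind of completeness used in variable dimension algorithms such as [8].

The next lemma shows how a condition at one point of a chain can fix a bit at many points. We write $z(v)$ for the value of bit $z$ at $v$.

**Lemma 3.1:** Let $C$ be a closed chain, $u$ a rising bit, and $z$ a falling bit with test $-u$.

(a) If $u$ labels no point of $C$, then $u=z=1$ on $C$.

(b) If some $v\in C$ has $H(v)<\min\{p_u(v),\theta_z\}$, then $z(w)=0$ for every $w\in C$ with $H(w)<\theta_z$.

**Proof:** In (a), closedness gives $u=1$ on $C$. The test of $z$ is then negative on $C$, so $z$ labels no point, and closedness gives $z=1$.

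In (b), (3.1) gives $u(v)=0$. Hence $p_z(v)=\theta_z>H(v)$, and $z(v)=0$. If $z(w)=1$, then $w$ precedes $v$, because $z$ is falling. Since $u$ is rising, $u(w)=0$. Thus $H(w)\ge p_z(w)=\theta_z$. ∎

### 3.2 The Associated Program

Let $M$ bound the sum of the absolute values of the coefficients of each test, including its constant term. Choose an integer

$$N\ge\max\{16(M+1),\,M/\gamma\}.$$

Put $q_j=1$ for rising bits and $q_j=0$ for falling bits. Writing $b=x-q$ for any real $x$, define

$$g_j(x)=b_j-1+\frac{p_j(b)}{N},\qquad j=1,\dots,n. \tag{3.2}$$

The matrix $A$ of these functions satisfies $\|A-I\|\le M/N\le\gamma$. So (3.2) defines a program $P(A,\bar x)$, and $A$ does not depend on the priorities. On $\frac12\mathbb Z^n$ we have $Ng_j\in\theta_j+\frac12\mathbb Z$. Hence all vertices of slab 1 are tie-free.

The *core* of a simplex of slab 1 is the set of its coarse vertices for which $b\in\{0,1\}^n$. We identify these vertices with their vectors $b$.

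**Theorem 3.2:** Let $\sigma$ be an $\ell$-complete $n$-simplex of slab 1 for (3.2). Its core is a closed chain, on which the labels of the program and of the switching system agree. If $\sigma$ is entirely coarse, its core contains a point labelled $0$.

**Proof:** By Lemma 2.1, $\sigma$ is fully labelled and $|g_j|\le\|A\|\le17/16$ at its vertices. At a vertex put $\rho=\max_j|b_j-1|$. Then $|p_j(b)|/N\le(1+\rho)/16$. By (3.2),

$$\rho\le\frac{17}{16}+\frac{1+\rho}{16},$$

so $\rho<2$ and $|g_j-(b_j-1)|<\frac14$ for all $j$. Since the $b_j$ are multiples of $\frac12$, we obtain

$$\text{label }0\ \Longrightarrow\ \max_i b_i\le1,\qquad\quad \text{label }j\ge1\ \Longrightarrow\ b_j=\max_i b_i\ge1. \tag{3.3}$$

Every label occurs and $\sigma$ has diameter at most 1, so $b\ge0$ at all its vertices. A coarse vertex with $\max_i b_i\le1$ therefore belongs to the core. This proves the last assertion.

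At a point of the core, $g_j<0$ if $b_j=0$, and $g_j=p_j/N$ if $b_j=1$. So the two labels agree. The core is a chain by (2.2) and the choice of $q$.

Finally, suppose $b_j(v)=0$ at a point $v$ of the core, and let $w$ be the vertex of $\sigma$ labelled $j$. By (3.3), $b_j(w)\ge1$. By (2.1), $w$ must be coarse and $b_j(w)=1$. Then (3.3) gives $\max_i b_i(w)=1$, so $w$ is in the core. Hence the core is closed. ∎

## 4. The Number of Pivots

### 4.1 The Example

Let $R\ge3$ and $K\ge1$ be integers, and put $n=2R+3K+3$. Consider the following system, in which $1\le k\le K$ and

$$e=t_2-t_4+t_6-\dots+(-1)^{R-1}t_{2R}.$$

| Bit | Direction | Test |
|---|---|---|
| $t_0,\dots,t_{2R+1}$ | rising | $0$ |
| $y_k$ | falling | $-z_{k-1}$ |
| $u_k$ | rising | $(y_k-1)-z_{k-1}-e$ |
| $z_0$ | falling | $-t_0$ |
| $z_k$ | falling | $-u_k$ |

The priorities increase in the order

$$t_0,\dots,t_{2R+1},\quad y_1,\dots,y_K,\quad u_1,\dots,u_K,\quad z_0,\dots,z_K. \tag{4.1}$$

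The bits $t_i$ mark positions along a chain, and $y_k$ marks the place where $z_{k-1}$ falls. Depending on that place, $u_k$ sends the fall of $z_k$ to one end or the other. The recursion is that of a reflected Gray code, as in [10], but each stage multiplies the length by $R$ instead of 2.

**Theorem 4.1:** For $n=2R+3K+3$ as above, there are a rational matrix $A$ with $\|A-I\|\le\gamma$ and an open cube $U$ of side $\Omega(\gamma/n^2)$ with the following property. If $\varepsilon\le1$ is a grid size and $\bar x/\varepsilon\in U+2\mathbb Z^n$, then every passage through slab $\varepsilon$ for $P(A,\bar x)$ has at least

$$(2R+2)R^K$$

pivots, and its vertices include at least $2^K$ different points of $\mathbb R^n$.

**Proof:** Use (3.2) with $M=R+3$ and the least admissible $N$. First take $\varepsilon=1$ and any priorities ordered as in (4.1). Let $\sigma_0,\dots,\sigma_T$ be a passage, with cores $C_0,\dots,C_T$. Each label occurs exactly once in each $\sigma_\tau$, so a pivot replaces one vertex by another with the same label.

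*Step 1: positions.* Let $C$ be a core containing a point $w_0$ labelled $t_0$. By (3.1), $t_1,\dots,t_{2R+1}$ vanish at $w_0$. By closedness, $C$ contains a point $w_i$ labelled $t_i$ for each $i$. We have

$$H(w_i)=\theta_{t_i},\qquad t_i(w_i)=1,\qquad t_l(w_i)=0\quad(l>i).$$

Since these bits rise, $w_0,\dots,w_{2R+1}$ occur in this order. A point with $t_{i+1}=1$ comes after $w_i$, and so has $t_i=1$. Hence $t_0\ge t_1\ge\dots\ge t_{2R+1}$ on $C$. It follows that $e\in\{0,1\}$ on $C$, and that

$$e=i \bmod 2\quad\text{at all points between } w_{2i}\text{ and }w_{2i+1}. \tag{4.2}$$

Define the *position* of $z_k$ by

$$\pi_k=\#\{i: z_k(w_i)=1\}\in\{0,\dots,2R+2\}.$$

Since $z_k$ falls, $z_k(w_i)=1$ exactly when $i<\pi_k$.

*Step 2: one position controls the next.* We claim that, for $1\le k\le K$ and $0\le i\le R$,

$$\pi_{k-1}=2i+1\ \Longrightarrow\ \pi_k=\begin{cases}0& i\text{ even},\\ 2R+2& i\text{ odd}.\end{cases} \tag{4.3}$$

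The hypothesis says that $z_{k-1}(w_{2i})=1$ and $z_{k-1}(w_{2i+1})=0$. At $w_{2i+1}$ the score of $y_k$ thus exceeds the height, so $y_k(w_{2i+1})=0$.

Let $E$ be the set of points of $C$ with $y_k=1$ and $z_{k-1}=0$. Both bits fall, so $E$ lies between $w_{2i}$ and $w_{2i+1}$. By closedness, some $v\in C$ has label $y_k$. This point belongs to $E$ and has height $\theta_{y_k}$.

If $i$ is odd, the test of $u_k$ is negative on $E$ by (4.2). It is negative on $C\setminus E$ because $e\ge0$. So $u_k$ labels no point, and Lemma 3.1(a) gives $\pi_k=2R+2$.

If $i$ is even, then $p_{u_k}(v)=\theta_{u_k}$, and $H(v)<\theta_{u_k}<\theta_{z_k}$. Every $w_l$ has height below $\theta_{z_k}$, so Lemma 3.1(b) gives $\pi_k=0$. This proves (4.3).

*Step 3: the position $\pi_0$ crosses its whole range.* By Theorem 3.2, $C_0$ contains a point of height $0$. There $t_0=0$, so $C_0$ contains a point labelled $t_0$. Lemma 3.1(b), applied to $t_0$ and $z_0$, gives $\pi_0=0$ in $C_0$.

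The core $C_T$ is empty. Let $\tau^*+1$ be the first index whose core has no point labelled $t_0$. The pivot leading to it must drop $w_0$, and the entering vertex, which has label $t_0$, is outside the core. Hence

$$C_{\tau^*+1}=C_{\tau^*}\setminus\{w_0\}.$$

This chain is closed and lacks the label $t_0$, so $t_0=1$ on it. Also $t_0(w_0)=1$. The test of $z_0$ is therefore negative on all of $C_{\tau^*}$, and closedness gives $z_0=1$ there. Thus $\pi_0=2R+2$ in $C_{\tau^*}$.

*Step 4: counting.* The positions are defined for $0\le\tau\le\tau^*$. A pivot changes at most one $w_i$, and so changes each position by at most 1. Call an interval of indices a *$k$-sweep* if $\pi_k$ is $0$ at one end and $2R+2$ at the other. By Step 3, $[0,\tau^*]$ is a $0$-sweep.

Read a $(k-1)$-sweep from the end at which $\pi_{k-1}=0$. For $i=0,\dots,R-1$, take the interval that ends at the first visit of $\pi_{k-1}$ to $2i+3$ and begins at its last earlier visit to $2i+1$. These $R$ intervals have no pivot in common. By (4.3), each is a $k$-sweep. By induction there are $R^K$ $K$-sweeps with no pivot in common, and each contains at least $2R+2$ pivots.

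On the $i$th interval, $\pi_{k-1}$ stays between $2i+1$ and $2i+3$. So $z_{k-1}(w_3)=0$ throughout the interval $i=0$, and $z_{k-1}(w_3)=1$ throughout the interval $i=2$. Choosing between these two at every stage, we see that $(z_0,\dots,z_{K-1})$ takes all $2^K$ values at $w_3$.

*Step 5: other solutions and other slabs.* By (3.2), $\theta=-NA\bar x+c$ for a fixed vector $c$. Let $x^*$ be the solution obtained when the $j$th bit in (4.1) has priority $j/(2n+2)$, and put

$$U=\Big\{x:\|x-x^*\|<\frac1{8N(n+1)}\Big\}.$$

As $\|A\|\le2$, moving the solution from $x^*$ to a point of $U$ changes each priority by less than $1/(4n+4)$. The priorities stay in $(0,\frac12)$ and keep their order. So Steps 1–4 apply to $P(A,x')$ for every $x'\in U$.

Now let $\bar x/\varepsilon=x'+m$ with $x'\in U$ and $m\in2\mathbb Z^n$. By (2.3), the map $x\mapsto x/\varepsilon-m$ carries slab $\varepsilon$ to slab 1. Also

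$$A(x-\bar x)=\varepsilon A\big((x/\varepsilon-m)-x'\big),$$

so tie-freeness and labels are preserved. By Lemma 2.1(b), passages are carried to passages. ∎

### 4.2 Recurrence and an Upper Bound

**Theorem 4.2:** Fix $\gamma\in(0,\frac12]$. For all large $n$ there is a rational $n\times n$ matrix $A$ with $\|A-I\|\le\gamma$ such that:

(a) For some rational $\bar x$ and some positive integer $L=O(\log n)$, every passage through any of the slabs $1,2^{-L},2^{-2L},\dots$ has at least $n^{n/3-o(n)}$ pivots. From every starting point, the algorithm thus needs at least $k\,n^{n/3-o(n)}$ pivots to reach grid size $2^{-k}$, for all $k\ge1$.

(b) For almost every $\bar x\in\mathbb R^n$, there are infinitely many slabs in which every passage has at least $n^{n/3-o(n)}$ pivots.

**Proof:** Choose $R\equiv2n\pmod 3$ between $n/\log n$ and $n/\log n+3$. Then $K=(n-2R-3)/3$ is an integer, and $R^K=n^{n/3-o(n)}$. Take $A$ and $U$ from Theorem 4.1.

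Let $L$ be least with $2^L-1>8N(n+1)$. Then $U$ contains a point $\bar x$ of $\frac{2}{2^L-1}\mathbb Z^n$, and $2^{iL}\bar x-\bar x\in2\mathbb Z^n$ for all $i\ge0$. Theorem 4.1 therefore applies to every slab $2^{-iL}$. At least $k/L$ of these slabs must be crossed to reach grid size $2^{-k}$, and the factor $1/L$ is absorbed in $n^{-o(n)}$. This proves (a).

The doubling map of $\mathbb R^n/2\mathbb Z^n$ is ergodic, so almost every orbit enters the image of $U$ infinitely often. This proves (b). ∎

The order $n\log n$ of the logarithm of this bound cannot be improved.

**Theorem 4.3:** If $\|A-I\|\le\frac12$, then for every $\bar x$ the cost of halving any grid size $\varepsilon\le1$ is at most $2\cdot16^n\,n!=n^{n+o(n)}$.

**Proof:** By Lemma 2.1(a), the vertices of an $\ell$-complete simplex of the slab lie within $\|A^{-1}\|\|A\|\varepsilon\le3\varepsilon$ of $\bar x$. At most $8^n$ cubes of the coarse grid contain such a point. The result follows from (2.3), since no simplex is used twice. ∎

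## 5. The Complexity of Finding a Complete Simplex

We now allow any method of search. Call a triangulation of $\mathbb R^n$ *cubical* if its vertex set is $\mathbb Z^n$ and its simplexes have diameter at most 1. Both $J_1$ and the Freudenthal triangulation $K_1$ are cubical.

The *complete simplex problem* for such a triangulation takes as input a rational program $P(A,\bar x)$ for which all integer points are tie-free, and asks for an $\ell$-complete simplex. The condition on the input can be checked in polynomial time, since each possible tie is one linear Diophantine equation.

We use two published results.

**Piecewise linear fixed points** [5, Section 5]. Consider continuous maps of a rational box into itself that are specified by a polynomial time procedure of the following kind. The procedure makes rational affine comparisons on the argument, and then returns a rational affine formula valid at all points giving the same answers. Computing an exact fixed point of such a map is in PPAD.

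**Pure-Circuit** [3, Corollary 2.2]. An instance has nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. It is PPAD-complete to assign values in $\{0,1,\bot\}$ to the nodes subject to these rules.

* A NAND gate has two inputs and one output. The output is $0$ if both inputs are $1$, and is $1$ if some input is $0$.
* A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Theorem 5.1:** For every cubical triangulation, the complete simplex problem always has a solution. For $J_1$ and $K_1$ it is in PPAD.

**Proof:** Let $\lambda_j(x)$ be the total barycentric weight of the vertices labelled $j$ in a simplex containing $x$. These functions are continuous. If $\lambda_j(x)>0$ with $j\ge1$, then $g_j(x)\ge-\|A\|$. If $\lambda_0(x)>0$, then $g_j(x)\le\|A\|$ for $j=1,\dots,n$.

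Use $\xi=A(x-\bar x)$ as coordinates. Map the box $\|\xi\|\le2\|A\|$ to itself by replacing $\xi_j$ with $\xi_j+\lambda_0-\lambda_j$, truncated to $[-2\|A\|,2\|A\|]$. By Brouwer's theorem there is a fixed point.

At a fixed point, $\lambda_j>\lambda_0$ would force $\xi_j=-2\|A\|$, and hence $\lambda_j=0$, which is impossible. So $\lambda_j\le\lambda_0$ for all $j$, and $\lambda_0>0$. Then no $\xi_j$ equals $2\|A\|$, which excludes $\lambda_j<\lambda_0$. All weights are therefore $1/(n+1)$. The simplex containing $x$ is fully labelled, and is $\ell$-complete by Lemma 2.1.

For $J_1$ and $K_1$, a simplex containing $x$ is found by locating its unit cube with binary search and then sorting. Hence the result of [5] applies. ∎

### 5.1 The Triangulation $J_1$

**Theorem 5.2:** For every fixed rational $\gamma\in(0,\frac12]$, the complete simplex problem for $J_1$ is PPAD-complete, even when $\|A-I\|\le\gamma$ and each row of $A$ has at most three nonzero entries.

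**Proof:** Membership is Theorem 5.1. Given a Pure-Circuit instance, introduce a rising bit $u_G$ for each gate $G$ and a bit $z_o$ for each node $o$.

* If $G$ is a NAND gate with inputs $i,i'$ and output $o$, give $u_G$ the test $z_i+z_{i'}-2$. Let $z_o$ be falling, with test $-u_G$.
* If $G$ is a PURIFY gate with input $i$ and outputs $o,o'$, give $u_G$ the test $-z_i$. Let $z_o$ be falling, with test $-u_G$. Let $z_{o'}$ be rising, with test $-z_o$.

Use the priorities $j/(2n+2)$, $j=1,\dots,n$, with all gate bits below all node bits. Form (3.2) with $M=4$ and the least admissible $N$. This takes polynomial time, and $A$ has the stated properties.

Let $C$ be the core of an $\ell$-complete simplex of $J_1$. By Theorem 3.2 it is a closed chain and contains a point $v_0$ labelled $0$. Let $W\subseteq C$ consist of $v_0$ and the points labelled by gate bits. All tests are nonpositive on $\{0,1\}^n$, so the heights on $W$ are below the priority of every node bit.

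Assign to node $o$ the value of $z_o$ on $W$ if it is constant there, and $\bot$ otherwise. We check a gate $G$.

*Case (i).* The inputs require output $0$. Then the test of $u_G$ is $0$ at $v_0$, and Lemma 3.1(b) gives $z_o=0$ on $W$. For a PURIFY gate, (3.1) then gives $z_{o'}=0$ on $W$.

*Case (ii).* The inputs require output $1$. Then the test of $u_G$ is negative on $W$. A point labelled $u_G$ would belong to $W$, so there is none. Lemma 3.1(a) gives $z_o=1$ on $C$. For a PURIFY gate, $z_{o'}$ then labels no point, so $z_{o'}=1$ on $C$.

It remains to show that a PURIFY gate always has an output in $\{0,1\}$. By (3.1), $z_{o'}\le z_o$ on $W$. If neither bit were constant on $W$, there would be $v,w\in W$ with $z_{o'}(v)=1$ and $z_o(w)=0$. Both bits would then be $1$ at $v$ and $0$ at $w$. This cannot happen in a chain, since one rises and the other falls. ∎

### 5.2 Other Triangulations

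The preceding proof uses the parity structure of $J_1$. If $A$ need only be well conditioned, one reduction serves for all cubical triangulations. It implements PURIFY by comparing a quantity with two different thresholds, a standard device in reductions from [3].

**Theorem 5.3:** For every family of cubical triangulations, one in each dimension, the complete simplex problem is PPAD-hard. This holds for integer matrices with at most three nonzero entries in each row, $\|A\|\le2020$ and $\|A^{-1}\|\le2$.

**Proof:** Introduce a variable $X_G$ for each gate and a variable $Z_o$ for each node. Put $T_G=3(2-Z_i-Z_{i'})$ for a NAND gate with inputs $i,i'$, and $T_G=3Z_i$ for a PURIFY gate with input $i$. Put $\kappa_o=3$ if $o$ is the second output of a PURIFY gate, and $\kappa_o=2$ otherwise. For each gate $G$ and each of its outputs $o$, define

$$g_G=X_G-T_G-\theta_G,\qquad g_o=20\big[100(Z_o-1)-X_G+\kappa_o\big]-\theta_o .$$

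The $\theta$'s are the distinct numbers $j/(2n+2)$, so all integer points are tie-free.

If $\|A(X,Z)\|\le1$, then $\|X\|\le1+6\|Z\|$ and $\|Z\|\le\frac1{2000}+\frac1{100}\|X\|$. Hence $\|(X,Z)\|\le2$. So $A$ is nonsingular with $\|A^{-1}\|\le2$. Its other properties are immediate.

Let $S$ be the vertex set of an $\ell$-complete simplex. By Lemma 2.1 it is fully labelled, with $|g_G|\le7$ and $|g_o|\le2020$ on $S$. At each point of $S$ this gives

$$\|X\|\le14+6\|Z\|,\qquad \|Z\|\le2.1+\tfrac1{100}\|X\|,$$

so $\|X\|<30$. Let $\phi_o$ be $1$ where $X_G\ge\kappa_o$ and $0$ elsewhere. Since $|X_G-\kappa_o|<100$, on $S$ we have

$$g_o>0\iff g_o>19\iff Z_o\ge\phi_o+1. \tag{5.1}$$

Let $W$ consist of the points of $S$ labelled by $0$ or by a gate. On $W$ we have $g_o\le7$, so $Z_o\le\phi_o$ by (5.1). At the point labelled $o$ we have $Z_o\ge\phi_o+1$. As $S$ has diameter at most 1, it follows that

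$$\min_S\phi_o\le Z_o\le\max_S\phi_o\quad\text{on }W. \tag{5.2}$$

Similarly, $X_G\ge T_G+1$ at the point labelled $G$, and $X_G\le T_G$ at the point labelled $0$. Both points are in $W$, so

$$\min_W T_G\le X_G\le\max_W T_G+1\quad\text{on }S. \tag{5.3}$$

By (5.2), $Z_o\in\{0,1\}$ on $W$. Assign to $o$ its value on $W$ if this is constant, and $\bot$ otherwise.

If the inputs of $G$ require output $0$, then $T_G=0$ on $W$. By (5.3), $X_G\le1$ on $S$, and by (5.2) the outputs are $0$. If they require output $1$, then $T_G\ge3$ on $W$, so $X_G\ge3$ on $S$, and the outputs are $1$.

Finally, $X_G$ takes at most two consecutive integer values on $S$. For a PURIFY gate, one of the two functions $\phi_o$ is therefore constant on $S$. By (5.2), that output is in $\{0,1\}$. ∎

## 6. The Unconstrained Case

Section 3.1 of [12] minimizes a convex function $f$ by using the labels $\partial f$. Given $\eta>0$, put

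$$f=\max\{\delta g_0,g_1,\dots,g_n\},\qquad \delta=\frac{\eta}{2n\|A\|}.$$

This function is nonnegative, has bounded level sets, and vanishes only at $\bar x$.

**Theorem 6.1:** Let $S$ be a finite set of tie-free points of diameter at most $\varepsilon$, on which $|g_j|\ge\varepsilon\eta$ for $j=1,\dots,n$. Then $S$ is $\partial f$-complete if and only if it is fully labelled. Consequently, the lower bound of Theorem 4.2(a) and the hardness assertions of Theorems 5.2 and 5.3 hold for the unconstrained minimization of a maximum of $n+1$ affine functions.

**Proof:** If $S$ is $\partial f$-complete, each of the $n+1$ pieces attains the maximum somewhere on $S$. So under either hypothesis each of $g_1,\dots,g_n$ is nonnegative somewhere on $S$. Hence $g_0\le n\varepsilon\|A\|$ and $\delta g_0\le\varepsilon\eta/2$ on $S$.

At a point labelled $j\ge1$ we have $g_j\ge\varepsilon\eta$, so $\partial f=\{a_j\}$. At a point labelled $0$ only the piece $\delta g_0$ is positive, so $\partial f=\{\delta a_0\}$. The equivalence follows.

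For Theorem 4.2(a), let $\eta$ be the least value of $|g_j|$, $1\le j\le n$, on $\frac12\mathbb Z^n$. It is positive because $Ng_j\in\theta_j+\frac12\mathbb Z$ there. The scaling in Step 5 of Theorem 4.1 gives $|g_j|\ge\varepsilon\eta$ at the vertices of every slab $\varepsilon=2^{-iL}$. For Theorems 5.2 and 5.3, take $\eta=1/(N(2n+2))$ and $\eta=1/(2n+2)$, respectively. ∎

## 7. Computational Considerations

It is instructive to compute the same point $\bar x$ with the smooth labels $A(x-\bar x)$. In a slab $\varepsilon<D$ the path is then the vertical line over $\bar x$, which in general position meets exactly $n+1$ simplexes of full dimension. To see this in slab 1, let $\omega$ be the barycentric weight on the fine vertices. The coordinates moved in step 1 of Section 2 are those within $\omega/2$ of an integer, and all orders and signs are determined by $\bar x$. So the simplex changes $n$ times as $\omega$ goes from 0 to 1.

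For the matrix of Theorem 4.2 and almost every $\bar x$, replacing these labels by (1.3) thus raises the cost of infinitely many halvings from $n+1$ to at least $n^{n/3-o(n)}$. Storing previous function values does not restore a polynomial bound, since by Theorem 4.1 such a halving involves $2^{n/3-o(n)}$ different points.

The bound is already large in the dimensions tested in [12].

| $n$ | Simplexes per grid reported in [12] | $(R,K)$ | Pivots in one halving of our example |
|---|---|---|---|
| 43 | 400 to 1,431 (piecewise linear convex problem) | $(8,8)$ | more than $3\cdot10^{8}$ |
| 80 | 81 to 1,750 (smooth problem) | $(13,17)$ | more than $2\cdot10^{20}$ |

These are worst-case results. The cube $U$ is small, so Theorem 4.2(b) does not show that the average cost for a random $\bar x$ is large, and it does not conflict with the quadratic growth observed in practice. The unconditional pivot bound is proved for $J_3$; for other cubical triangulations we have proved only PPAD-hardness. We have not determined the constant in the exponent of the worst halving cost, which lies between $1/3$ and $1$.
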